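# Sharp conditional density estimation into the extreme tail for truncated or censored data whose exposure has full support

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies pointwise estimation of a conditional density from left truncated and right censored data. The hazard is a known guide times an unknown positive correction. After a tail flattening transformation, the correction lies in a known Hölder ball of order $\beta$, with interactions between at most $q<2\beta$ covariates. Truncation and censoring are independent of the response given the covariates. Their joint law with the covariates is unknown, and need only give some exposure to every open set. We construct an estimator whose logarithmic error is an asymptotically normal term plus a bias with a computable asymptotic bound. This holds uniformly in the point of estimation, even beyond the largest observation. The resulting equal-tailed error bound is asymptotically minimax, with the exact constant. When all interactions are allowed, the support condition is necessary. Explicit rates are derived for polynomially vanishing exposure and Pareto-type tails.

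**Keywords** Censoring · Counting process theory · Extreme values · Minimax estimation · Multiplicative correction · Truncation

## 1 Introduction

Let $Y$ be the size of an insurance claim and let $X$ be a vector of covariates. Our object is the conditional density $f_x(t)$ of $Y$. Claims below a deductible go unrecorded, and claims above a policy limit are censored. We refer to both mechanisms as filtering. Since the density is small at large claims, we measure its relative error.

Buch-Kromann and Nielsen (2012) treated this problem for one covariate. They combined the kernel hazard smoother of Nielsen and Linton (1995) with a transformation in the manner of Wand et al. (1991) and a multiplicative correction of a guide. Their Theorems 1–4 give normal limits, at the best rate $n^{-1/3}$ for two derivatives. The point $t$ is fixed, so these theorems do not reach the tail. The exposure density must be smooth and positive at the point, and the proportion at risk must have a positive limit throughout $[0,t]$. The last condition fails whenever every policy has a positive deductible.

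Related work also restricts the exposure or the target. Normal limits for product-limit estimators under truncation require integrability of an inverse truncation probability, see Woodroofe (1985) and Stute and Wang (2008). Comte et al. (2011) obtained adaptive minimax rates for a conditional intensity under integrated loss on a compact set. Talamakrouni et al. (2016) allowed estimated parametric guides. Musta and Patilea (2026) constructed confidence bands on compact intervals, and condition on survival to a positive time when the risk set vanishes at the origin. In the tail, Drees (2001) obtained precise minimax bounds for the extreme value index without covariates or filtering. Bladt and Øhlenschlæger (2024) studied product-limit methods for censored extremes with covariates.

A second line of work describes optimal accuracy through a modulus of continuity. Donoho and Liu (1991), Donoho (1994) and Armstrong and Kolesár (2018) developed this theory for linear functionals in Gaussian models with a given design. For random designs without overlap, Mou et al. (2023) attained the modulus up to a constant factor over reproducing kernel Hilbert balls. Hirshberg and Wager (2021) proved efficiency of balancing weights in the root-$n$ regime. Pham et al. (2023) extended that approach to discrete survival times with integrable inverse at-risk probabilities.

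We prove a normal limit and identify the exact minimax constant for equal-tailed error bounds, along every sequence of points $(x_n,t_n)$. There is no restriction on the growth of $t_n$. The exposure needs full support, but no density, smoothness or quantitative lower bound. To our knowledge, no earlier result for filtered conditional densities has this scope.

In return, we assume a known Hölder ball on the whole estimation window, with $\beta>q/2$. This includes one covariate and two derivatives. Our estimator differs from the kernel estimators of Buch-Kromann and Nielsen (2012), and we bound its bias instead of expanding it.

The modulus, its duality with worst-case bias, and the two-point lower bound come from the Gaussian theory above. The difficulty is to attain that bound. Weights fitted to the observed risk sets depend on the responses, which destroys the martingale argument. We therefore update the weights one claim at a time by projected gradient steps, using the basic inequality of Zinkevich (2003). Deshpande et al. (2018) used recursive weights to preserve a martingale structure in adaptive linear regression. Here we show that a recursion attains the population modulus without asymptotic loss, however thin the exposure.

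Section 2 gives the model and Sect. 3 the estimator. Section 4 states the limit theorem and the lower bound, Sect. 5 gives explicit rates, and Sect. 6 concludes. Proofs are in the appendices.

## 2 The model

Fix a tail flattening cdf $\Psi$ with a positive density, for example a Champernowne cdf. Map every amount by $-\log(1-\Psi)$, and call the new coordinate $s$. From now on all variables, hazards and densities refer to this scale. Ratios of densities are unchanged, so our results on relative errors also hold on the original axis.

We observe $n$ independent copies of $(X,T,\tilde Y,D)$. Here $X\in[0,1]^p$, $T$ is the truncation level, $C\in[T,\infty]$ is the censoring level, $\tilde Y=Y\wedge C$ and $D=I(Y\le C)$. Let $Q$ be the law of $(X,T,C)$ among recorded claims. Given $(X,T,C)$, the variable $Y$ exceeds $T$ and has hazard $\alpha_X$ on $(T,\infty)$. This is the sampling law when $Y$ and $(T,C)$ are conditionally independent given $X$ before truncation. We treat $Q$ and $\alpha$ as separate unknown parameters, and $Q$ does not change with $n$.

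The estimation window is $E=[0,1]^p\times[0,\tau]$, where $0<\tau\le\infty$. Observation stops at $\tau$. In the coordinate $w=e^{-s}$, which is the $\Psi$-transformed axis reversed, $E$ is a compact box. Let $\|\cdot\|_\beta$ be the usual Hölder norm on this box. It controls the derivatives up to order $\lceil\beta\rceil-1$ and the Hölder constants of the highest ones.

Prior knowledge is a known conditional density $h_x$ whose hazard satisfies $0<\underline a\le a(x,s)\le\bar a<\infty$. The choice $a\equiv1$ uses $\Psi$ itself as the guide. We assume

$$\alpha_x(s)=a(x,s)c(x,s),\qquad c=1+g,\qquad g\in\mathcal G,$$

where

$$\mathcal G=\{g\in\mathcal V_q:\ \|g\|_\beta\le L,\ \|g\|_\infty\le\theta\},\qquad \beta>q/2,\quad L>0,\quad 0<\theta<1. \tag{1}$$

The space $\mathcal V_q$, for $1\le q\le p$, consists of sums of continuous functions of $s$ and at most $q$ covariates. Thus $q=p$ imposes no structure, while $q<p$ expresses dimension reducing information. The class $\mathcal G$ is known. It is convex, symmetric and compact in the supremum norm.

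When $\tau=\infty$, the unknown function $g(\cdot,\infty)$ corrects the tail index of the guide. Smoothness at $w=0$ is then a second-order tail condition, comparable to that of Hall and Welsh (1984).

Put $N_i(s)=I(\tilde Y_i\le s,D_i=1)$ and $Z_i(s)=a(X_i,s)I(T_i<s\le\tilde Y_i)$. Then $dM_i=dN_i-cZ_i\,ds$ defines a martingale, see Andersen et al. (1993). In integrals involving claim $i$, functions on $E$ are evaluated at $(X_i,s)$ and $s$ runs over $[0,\tau]$. The exposure measure $\mu_g$ is defined by $\int u\,d\mu_g=\mathbb E_g\int uZ_1\,ds$.

For a point $(x,t)\in E$ with $t<\infty$, let

$$\ell_0(u)=u(x,t),\qquad \ell_1(u)=\int_0^tu(x,s)a(x,s)\,ds,\qquad \ell^{[y]}=\ell_0/y-\ell_1 .$$

Our target is

$$f_x(t)=h_x(t)\{1+\ell_0(g)\}\exp\{-\ell_1(g)\}. \tag{2}$$

The derivative of its logarithm with respect to $g$ is $\dot\ell=\ell^{[c(x,t)]}$.

## 3 Estimating the conditional density

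Fix $z>0$. The estimator is designed for error probability $\Phi(-z)$ on each side, where $\Phi$ is the standard normal cdf. We first define pilot quantities, then estimate linear functionals of $g$, and finally linearize (2). All minimizers are chosen measurably.

### 3.1 The pilot estimators

We need an auxiliary Hilbert norm. Fix $\beta_0\in(q/2,\beta)$. For a function $\varphi$ of the covariates, let $\varphi_J$ be its average over the coordinates outside $J$. With $H^{\beta_0}$ denoting the Sobolev space, put

$$\|\varphi\|_*^2=\sum_{|J|=q}\|\varphi_J\|^2_{H^{\beta_0}([0,1]^q)},\qquad
\|u\|_H^2=\|u(\cdot,\tau)\|_*^2+\int_0^\tau\|u(\cdot,s)-u(\cdot,\tau)\|_*^2\,ds .$$

Let $H$ be the completion of the span of $\mathcal G$ in this norm.

Let $I_0$ consist of the first $\lceil\sqrt n\rceil$ claims. Set $\hat c=1+\hat g$, where $\hat g$ minimizes

$$\sum_{i\in I_0}\Big\{\int u^2Z_i\,ds-2\int u\,(dN_i-Z_i\,ds)\Big\} \tag{3}$$

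over $u\in\mathcal G$. Also set

$$\hat\eta=\max\Big\{\|u\|_H+\|u\|_\infty:\ u\in\mathcal G,\ \frac1{|I_0|}\sum_{i\in I_0}\int u^2Z_i\,ds\le n^{-1/5}\Big\}, \tag{4}$$

$$\gamma=\min(\hat\eta^{1/3},1/10),\qquad m=\lceil\gamma n\rceil .$$

Divide the remaining claims into consecutive blocks $I_1,I_2,I_3$ of size $m$ and a final block $I_4$. For $i\notin I_0$, define

$$\langle u,u'\rangle_i=\int \frac{uu'}{\hat c}Z_i\,ds,\qquad \|u\|_i^2=\langle u,u\rangle_i .$$

Let $A_iu\in H$ be the Riesz representer of $\langle u,\cdot\rangle_i$. Lemma 1 shows that these objects and the projections below are well defined.

### 3.2 The recursively weighted estimator of a linear functional

For a nonempty compact convex set $\mathcal K\subset\mathcal G$, let $\Pi_{\mathcal K}$ be the projection in $H$. On a block of claims, renumbered $1,\dots,k$, define

$$u_1=\Pi_{\mathcal K}0,\qquad u_{i+1}=\Pi_{\mathcal K}(u_i-\gamma A_iu_i). \tag{5}$$

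The function $u_i$ depends only on earlier claims. Put

$$W(u)=\sum_{i=1}^k\langle u_i,u\rangle_i,\qquad U=\sum_{i=1}^k\int\frac{u_i}{\hat c}\,(dN_i-Z_i\,ds).$$

Then

$$U=W(g)+\mathcal M,\qquad \mathcal M=\sum_{i=1}^k\int\frac{u_i}{\hat c}\,dM_i. \tag{6}$$

To estimate a bounded linear functional $\ell(g)$, take a tuning block $I'$ of size $m$ and a disjoint estimation block $I$ of size $k\ge m$.

1. Compute $\hat\Omega=\max\{\ell(u):u\in\mathcal G,\ \sum_{i\in I'}\|u\|_i^2\le z^2m/k\}$.
2. Run (5) on $I$ with $\mathcal K=\{u\in\mathcal G:\ell(u)\ge\hat\Omega\}$.
3. Let $\hat\lambda$ minimize $\max_{u\in\mathcal G}|\ell(u)-\lambda W(u)|+z^2\lambda$ over $\lambda\ge0$.

The estimate, its standard error and its bias bound are

$$\hat\ell=\hat\lambda U,\qquad \hat\sigma=z\hat\lambda,\qquad \bar B=\max_{u\in\mathcal G}|\ell(u)-\hat\lambda W(u)|. \tag{7}$$

### 3.3 The density estimator guided by prior knowledge

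Apply (7) to $\ell_0$ with blocks $(I_1,I_2)$. Add one to the estimate and clip it to $[1-\theta,1+\theta]$, obtaining a number $\tilde c$. Next apply (7) to $\ell^{[\tilde c]}$ with blocks $(I_3,I_4)$. Using the output $(\hat\ell,\hat\sigma,\bar B)$ of this second application, define

$$\hat f_x(t)=h_x(t)\,\tilde c\,\exp(1/\tilde c-1+\hat\ell). \tag{8}$$

No step uses knowledge of $Q$.

## 4 Asymptotic properties

As in kernel hazard estimation, (6) separates the error into a compensator part and a martingale part. Their optimal combined size is the modulus

$$\omega_n(g)=\max\Big\{\dot\ell(u):\ u\in\mathcal G,\ n\int\frac{u^2}{1+g}\,d\mu_g\le z^2\Big\}. \tag{9}$$

Its dependence on $(x,t)$ is suppressed. We make one assumption on $Q$.

**Assumption A** The measure $Q(X\in dx,\ T<s\le C)\,ds$ gives positive mass to every nonempty open subset of $[0,1]^p\times(0,\tau)$.

**Theorem 1** (Normal limit and error bound) *In the model of Sect. 2, let Assumption A hold. Take any sequences $g_n\in\mathcal G$ and $(x_n,t_n)\in E$ with each $t_n$ finite. Write $f$ and $\hat f$ for (2) and (8) along these sequences, and $\omega_n=\omega_n(g_n)$. Then*

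$$\log(\hat f/f)=B_n+\hat\sigma\xi_n,\qquad \xi_n\Longrightarrow N(0,1),$$

*where $\xi_n=\mathcal M/z$ is computed on $I_4$, $P(\hat\sigma>0)\to1$, and*

$$|B_n|\le\bar B+o_P(\omega_n),\qquad \frac{\bar B+z\hat\sigma}{\omega_n}\xrightarrow{P}1. \tag{10}$$

*Consequently, for every $\varepsilon>0$ and either sign,*

$$\limsup_{n\to\infty} P_{g_n}\{\pm\log(\hat f/f)>(1+\varepsilon)\omega_n\}\le\Phi(-z). \tag{11}$$

*Proof* See Appendix A. □

Since the sequences are arbitrary, these statements are uniform in $g$, $x$ and $t$. In particular, the interval with endpoints $\hat f\exp\{\pm(1+\varepsilon)(\bar B+z\hat\sigma)\}$ has asymptotic coverage at least $1-2\Phi(-z)$. This is a pointwise interval with uniform validity, not a simultaneous band.

The next result shows that (11) cannot be shortened.

**Theorem 2** (Exact lower bound) *In the model of Sect. 2, let Assumption A hold. Let $0<\rho<1$, $0\le\delta<1-\rho$, $g_0\in\delta\mathcal G$ and $\varepsilon>0$. For every sequence $(x_n,t_n)$ as above and all nonnegative estimators $\tilde f$, which may depend on $Q$,*

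$$\liminf_{n\to\infty}\ \sup_{g\in\mathcal G,\ \|g-g_0\|_\infty\le\varepsilon}\ \max_\pm P_g\{\pm\log(\tilde f/f)>\rho\,\omega_n(g)\}\ \ge\ \Phi(-\rho z)>\Phi(-z).$$

*If instead Assumption A fails and $q=p$, the conditional density is not identifiable on $E$.*

*Proof* See Appendix B. □

The choice $g_0=0$ permits every $\rho<1$. Hence the asymptotic minimax constant for equal-tailed error bounds, normalized by (9), is exactly one. Other choices show that $\omega_n$ is also the optimal local order near each $g_0\in\delta\mathcal G$ with $\delta<1$. The lower bound covers all four kernel estimators of Buch-Kromann and Nielsen (2012), with any bandwidths.

## 5 Deductibles and heavy tails

We now evaluate (9) when the exposure may vanish at both ends of the axis.

**Theorem 3** (Explicit rate) *In the model of Sect. 2, let $\tau=\infty$ and fix $g\in\mathcal G$ and $x$. Suppose that $\mu_g$ has a density at $(x',s)$ within constant factors of*

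$$\min(s,1)^\kappa e^{-\nu(x')s},$$

*where $\kappa\ge0$ and $\nu$ is positive and Hölder continuous. Suppose that either $q=p$ or $\nu$ is constant. Put $d=2\beta+q$ and $s_n=(\log n)/\{d+\nu(x)\}$. Then, for large $n$ and uniformly in $t\ge1$,*

$$\omega_n(g)\asymp n^{-\frac{\beta+1}{d+1+\kappa}}+\Big\{\frac{e^{(\nu(x)-1)(t\wedge s_n)}}{n}\Big\}^{\frac{\beta}{d+1}}\{1+(t-s_n)_+\}. \tag{12}$$

*Proof* See Appendix C. □

For an example, let $a\equiv1$, let $X$ have a density bounded above and away from zero, and let $T$ be bounded. Suppose that $Q(T<s\mid X)\asymp\min(s,1)^\kappa$ and $Q(C\ge s\mid X,T)\asymp e^{-\nu_0(X)s}$, with $\nu_0\ge0$ Hölder continuous. The exposure then has the required form, with $\nu=1+g(\cdot,\infty)+\nu_0$.

For one covariate and two derivatives, the optimal rate at a fixed $t\ge1$ is

$$n^{-1/3}\quad\text{if }\kappa\le3,\qquad n^{-3/(6+\kappa)}\quad\text{if }\kappa>3.$$

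Within this family, the rate of Buch-Kromann and Nielsen (2012) is therefore attainable exactly when $\kappa\le3$. Their assumptions require $\kappa=0$, whereas uniformly distributed deductibles on all policies give $\kappa=1$.

For $t\ge s_n$, the second term in (12) becomes $n^{-2/\{5+\nu(x)\}}(1+t-s_n)$. The relative error thus tends to zero whenever $t=o(n^{2/\{5+\nu(x)\}})$. On the same scale, the largest observation in the example is only $O_P(\log n)$.

## 6 Conclusion

For the class (1), full support of the exposure suffices for a normal limit and an asymptotically exact equal-tailed error bound, from the body of the distribution to the extreme tail. The guide, the transformation and the class are fixed in advance. We have not treated adaptation to unknown smoothness, the range $\beta\le q/2$, or numerical implementation of the convex programs.

## Appendix A: Proof of Theorem 1

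We drop the index from $g_n,x_n,t_n$ and take $n$ large. Constants in $\lesssim$ do not depend on $n,g,x,t$.

Let $\varphi$ be bounded and nonrandom. Since $N_1$ has at most one jump, both $\int\varphi\,dN_1$ and $\int\varphi\,dM_1$ have second moment $\int\varphi^2c\,d\mu_g$. Subtracting them, with $|\varphi|$ in place of $\varphi$, gives the Hardy-type inequality

$$\mathbb E\Big(\int|\varphi|Z_1\,ds\Big)^2\lesssim\int\varphi^2\,d\mu_g. \tag{13}$$

The Burkholder–Davis–Gundy inequality gives

$$\mathbb E\Big(\int\varphi\,dM_1\Big)^4\lesssim\mathbb E\Big(\int\varphi^2dN_1\Big)^2\lesssim\|\varphi\|_\infty^2\int\varphi^2\,d\mu_g. \tag{14}$$

Also $\mu_g(E)\le1/(1-\theta)$, because $\int c\,d\mu_g=\mathbb EN_1(\tau)\le1$.

We use two standard inequalities for Hölder norms on a box, see Hörmander (1976, Appendix A). For $0<\beta_1<\beta$,

$$\|u\|_{\beta_1}\lesssim\|u\|_\infty^{1-\beta_1/\beta}\|u\|_\beta^{\beta_1/\beta},\qquad
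\|u\chi\|_\beta\lesssim\|u\|_\beta\|\chi\|_\infty+\|u\|_\infty\|\chi\|_\beta. \tag{15}$$

Define

$$\eta=\max\Big\{\|u\|_H+\|u\|_\infty:\ u\in\mathcal G,\ \int u^2d\mu_g\le n^{-1/4}\Big\}.$$

**Lemma 1**

*(a) For some $\epsilon>0$, $\|u\|_H\lesssim\|u\|_\infty^\epsilon$ on $2\mathcal G$. In particular, closed subsets of $\mathcal G$ are compact in $H$.*

*(b) For fixed $\hat c$ and $u\in\mathcal G$, the element $A_iu$ exists and $\mathbb E\|A_iu\|_H^2\lesssim\int u^2d\mu_g$.*

*(c) We have $n^{-1/8}\lesssim\eta\to0$, $\|\hat c-c\|_\infty+\gamma=o_P(1)$ and $P(\eta\le\gamma^3)\to1$.*

*Proof* (a) For $\beta_0<\beta_1<\beta$ we have $\|\varphi\|_*\lesssim\|\varphi\|_{\beta_1}$. Moreover,

$$\|u(\cdot,s)-u(\cdot,\tau)\|_\infty\lesssim\min\{\|u\|_\infty,e^{-(\beta\wedge1)s}\}\le\|u\|_\infty^{1/2}e^{-(\beta\wedge1)s/2}.$$

Apply the first inequality in (15) in the covariates, and integrate over $s$.

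(b) A sum $\varphi$ of functions of at most $q$ covariates is a fixed linear combination of its averages $\varphi_J$ with $|J|\le q$. This follows from the analysis of variance decomposition. Since $\beta_0>q/2$, Sobolev's embedding gives $\|\varphi\|_\infty\lesssim\|\varphi\|_*$. Split $u'$ into $u'(\cdot,\tau)$ and $u'-u'(\cdot,\tau)$, and use Cauchy–Schwarz for the second part. We obtain

$$|\langle u,u'\rangle_i|\lesssim\|u'\|_H\Big(\int|u|Z_i\,ds+\|u\|_i\Big).$$

Now use (13).

(c) Constant functions give the lower bound on $\eta$. Every $\mu_g$ dominates the measure $\underline a\,e^{-2\bar as}Q(X\in dx,T<s\le C)\,ds$, which has full support. By compactness, for any $u_n\in2\mathcal G$,

$$\int u_n^2\,d\mu_g\to0\quad\text{implies}\quad\|u_n\|_\infty+\|u_n\|_H\to0. \tag{16}$$

Indeed, every uniform limit point must vanish, and (a) handles the second norm. Thus $\eta\to0$.

The summands in (3) and (4) are Lipschitz in $u$ for the supremum norm. By (13), their Lipschitz constants have bounded second moments. A finite net and Chebyshev's inequality show that their averages differ from their expectations by $o_P(1)$, uniformly in $u$. The expectation of a summand in (3) is $\int(u-g)^2d\mu_g-\int g^2d\mu_g$. Hence (16) gives $\|\hat g-g\|_\infty=o_P(1)$ and $\hat\eta=o_P(1)$.

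Finally, a maximizer defining $\eta$ is feasible in (4) with probability at least $1-n^{-1/20}$, by Markov's inequality. □

Let $r_n$ be the maximum in (9) with $\ell_0$ in place of $\dot\ell$. The next lemma justifies linearization, even if the two terms of $\dot\ell$ partly cancel. Write $\|\ell\|_{\rm op}$ for the norm of a functional on the continuous functions on $E$.

**Lemma 2**

*(a) For $\ell=\ell_0$, and for $\ell=\ell^{[y]}$ with $|y-1|\le\theta$,*

$$\max_{\mathcal G}\ell\gtrsim\|\ell\|_{\rm op}>0. \tag{17}$$

*(b) We have $r_n^2\lesssim\eta\,\omega_n$.*

*Proof* Put $K=2/(1-\theta)$, $t_0=K/\underline a$ and $\epsilon=\min\{1/2,1/(16K\bar a)\}$. Choose a smooth $\varphi_0:\mathbb R\to[0,1]$, supported in $[-1,1]$, with $\varphi_0(0)=1$. The function $\chi_t(s)=\varphi_0\{(e^{t-s}-1)/\epsilon\}$ satisfies

$$\chi_t(t)=1,\qquad\|\chi_t\|_\beta\lesssim e^{\beta t},\qquad\ell_1(\chi_t^2)\le\ell_1(\chi_t)\le\frac1{16K}.$$

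(a) For $\ell_0$, use a constant function. Next, $\|\ell^{[y]}\|_{\rm op}\lesssim1+t$. If $t\le t_0$, then $\ell^{[y]}(\chi_t)\ge1/4$. If $t>t_0$, then $\ell^{[y]}(-1)\ge\underline at/2$. In both cases a fixed multiple of the test function belongs to $\mathcal G$.

(b) Let $u$ attain $r_n$, so that $r_n\le\|u\|_\infty\le\eta$. Suppose that $\chi$ depends only on $s$, with $\|\chi\|_\infty\le\eta$ and $\|\chi\|_\beta\lesssim1$. Then $u\chi\in\mathcal V_q$. By (15), a fixed multiple of $\pm u\chi/\eta$ is feasible in (9). Therefore

$$|\dot\ell(u\chi)|\lesssim\eta\,\omega_n. \tag{18}$$

If $\ell_1(u^2)>Kr_n^2$, take $\chi=u(x,\cdot)$. Then $-\dot\ell(u\chi)\ge Kr_n^2/2$, and we are done.

Suppose instead that $\ell_1(u^2)\le Kr_n^2$. We claim that $r_n\lesssim e^{-\beta t}$. There is a constant $y_0>1$ such that every polynomial $P$ of degree less than $\beta$ satisfies

$$\underline a\int_1^{y_0}P(y)^2\,\frac{dy}y\ge4KP(1)^2.$$

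To see this, consider the polynomials with $P(1)=1$ for which the left side is at most $4K$. They form compact sets that decrease to the empty set as $y_0\to\infty$.

The claim is trivial for $t<\log y_0$. Otherwise, Taylor expansion in $w$ gives such a polynomial with $P(1)=r_n$ and

$$|u(x,s)-P(e^{t-s})|\lesssim e^{-\beta t}\qquad\text{for }t-\log y_0\le s\le t.$$

Minkowski's inequality yields $2\sqrt K\,r_n\le\sqrt K\,r_n+O(e^{-\beta t})$, proving the claim.

We may therefore take $\chi=r_n\chi_t$ in (18). By Cauchy–Schwarz,

$$\dot\ell(u\chi)\ge r_n^2/2-r_n\{\ell_1(u^2)\ell_1(\chi_t^2)\}^{1/2}\ge r_n^2/4.\qquad\square$$

We now condition on $I_0$. By Lemma 1, it suffices to treat arbitrary nonrandom sequences $\hat c$ and $\gamma$ with

$$\|\hat c-c\|_\infty\to0,\qquad\gamma\to0,\qquad n^{-1/8}\lesssim\eta\le\gamma^3. \tag{19}$$

The next two lemmas hold along arbitrary sequences of their inputs. They can therefore also be applied conditionally on earlier blocks. Write $\langle u,u'\rangle=\int(uu'/\hat c)\,d\mu_g$, with norm $\|\cdot\|$.

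**Lemma 3** *Run (5) on $k\in[\gamma n,n]$ claims with a nonrandom set $\mathcal K$. Let $u^*$ minimize $\|\cdot\|$ on $\mathcal K$, and suppose that $v=k\|u^*\|^2$ satisfies $\gamma\lesssim v\lesssim1$. Then*

$$\frac1v\min_{u\in\mathcal K}W(u)\xrightarrow P1,\qquad\frac1v\min_{u\in\mathcal K}\sum_{i=1}^k\|u\|_i^2\xrightarrow P1,\qquad\frac{\mathcal M}{\sqrt v}\Longrightarrow N(0,1).$$

*Proof* By (19), $k\gtrsim n^{23/24}$. Hence $\|u^*\|_H+\|u^*\|_\infty\le\eta$. Projections are nonexpansive, so every $u\in\mathcal K$ satisfies

$$2\gamma\langle u_i,u_i-u\rangle_i\le\|u_i-u\|_H^2-\|u_{i+1}-u\|_H^2+\gamma^2\|A_iu_i\|_H^2. \tag{20}$$

Put $\Delta_i=\mathbb E\|u_i-u^*\|_H^2$ and $e_i=\mathbb E\|u_i-u^*\|^2$. Then $\Delta_1\le\eta^2$. Minimality of $u^*$ on the convex set $\mathcal K$ gives $\langle u_i,u_i-u^*\rangle\ge\|u_i-u^*\|^2$. Since $u_i$ is independent of claim $i$, Lemma 1(b) gives $\mathbb E\|A_iu_i\|_H^2\lesssim e_i+v/k$. Take expectations in (20) with $u=u^*$. As $\gamma\to0$, we obtain

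$$\Delta_{i+1}+\gamma e_i\le\Delta_i+O(\gamma^2v/k). \tag{21}$$

Summation gives

$$\sum_{i=1}^ke_i\lesssim\eta^2/\gamma+\gamma v\lesssim\gamma v. \tag{22}$$

We next control the last iterate. Among the last $\lceil\sqrt n\rceil$ indices there is a $j$ with $e_j\lesssim n^{-1/2}$. Thus $\mathbb E\|u_j\|^2\lesssim n^{-1/2}$, and Markov's inequality gives

$$P(\|u_j\|_H>\eta)\le P\Big(\int u_j^2\,d\mu_g>n^{-1/4}\Big)\lesssim n^{-1/4}\lesssim\eta^2.$$

Since $\mathcal G$ is bounded in $H$, it follows that $\Delta_j\lesssim\eta^2$. Summing (21) from $j$ to $k$ gives

$$\Delta_{k+1}\lesssim\eta^2+\gamma^2\sqrt n/k\lesssim\eta^2. \tag{23}$$

Let $V=\sum_i\|u_i\|_i^2$ and $V^*=\sum_i\|u^*\|_i^2$. The mean of $V^*$ is $v$. By (13), its variance is $O(\eta^2v)=o(v^2)$. By (22) and the triangle inequality, $\sqrt V-\sqrt{V^*}=o_P(\sqrt v)$. Hence $V/v$ and $V^*/v$ tend to one in probability.

Summing (20) gives, simultaneously for all $u\in\mathcal K$,

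$$V-W(u)\lesssim\gamma^{-1}\|u_1-u_{k+1}\|_H+\gamma\sum_i\|A_iu_i\|_H^2 .$$

The right side does not depend on $u$. By (22) and (23), its expectation is $O(\eta/\gamma+\gamma v)=o(v)$. Together with $W(u^*)\le\sqrt{VV^*}$, this proves the first assertion. The second follows from $W(u)^2\le V\sum_i\|u\|_i^2$ and the choice $u=u^*$.

Finally, orthogonality of martingale differences and (22) give

$$\mathcal M=\sum_i\int(u^*/\hat c)\,dM_i+o_P(\sqrt v).$$

These summands are independent and centred, with total variance $v\{1+o(1)\}$. By (14), their fourth moments sum to $O(\eta^2v)=o(v^2)$. Lyapunov's theorem completes the proof. □

Define $\Omega_\ell(\zeta)=\max\{\ell(u):u\in\mathcal G,\ \|u\|\le\zeta\}$. This function is nondecreasing and concave, and it vanishes at zero. Hence

$$\Omega_\ell(\zeta)\le\Omega_\ell(y\zeta)\le y\,\Omega_\ell(\zeta)\qquad\text{for }y\ge1. \tag{24}$$

**Lemma 4** *For a nonrandom $\ell$ satisfying (17), the procedure of Sect. 3.2 gives*

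$$|\hat\ell-\ell(g)-\hat\sigma\mathcal M/z|\le\bar B,\qquad\mathcal M/z\Longrightarrow N(0,1),\qquad\frac{\bar B+z\hat\sigma}{\Omega_\ell(z/\sqrt k)}\xrightarrow P1,$$

*and $P(\hat\sigma>0)\to1$.*

*Proof* The inequality follows from (6) and (7). Put $\zeta=z/\sqrt k$. By (17),

$$\Omega_\ell(2\zeta)\le\eta\|\ell\|_{\rm op}=o\big(\max_{\mathcal G}\ell\big). \tag{25}$$

By concavity, $\Omega_\ell$ is therefore strictly increasing on $[0,2\zeta]$. For $\zeta'$ in this interval, the least norm on $\mathcal K(\zeta')=\{u\in\mathcal G:\ell(u)\ge\Omega_\ell(\zeta')\}$ is exactly $\zeta'$.

Fix $\delta\in(0,1)$, and apply Lemma 3 on the tuning block to $\mathcal K\{(1\pm\delta)\zeta\}$. Here $v=(1\pm\delta)^2z^2m/k$, which is in the required range. With probability tending to one, the constraint in step 1 is met by some element of $\mathcal K\{(1-\delta)\zeta\}$ and by no element of $\mathcal K\{(1+\delta)\zeta\}$. Thus

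$$\Omega_\ell\{(1-\delta)\zeta\}\le\hat\Omega\le\Omega_\ell\{(1+\delta)\zeta\}.$$

It follows that $\hat\Omega/\Omega_\ell(\zeta)\to1$ in probability, and that the set $\mathcal K$ in step 2 has least norm $\zeta\{1+o_P(1)\}$. Conditionally on the tuning block, Lemma 3 now gives

$$\mathcal M/z\Longrightarrow N(0,1),\qquad\min_{\mathcal K}W=z^2+o_P(1). \tag{26}$$

Since $\mathcal G$ is symmetric and $W(0)<z^2$, Lagrange duality gives

$$\bar B+z\hat\sigma=\max\{\ell(u):u\in\mathcal G,\ W(u)\le z^2\}. \tag{27}$$

Shrinking a minimizer in (26) shows that (27) is at least $\hat\Omega\{1-o_P(1)\}$. Conversely, if a maximizer $u$ in (27) has $\ell(u)>\hat\Omega$, then $\hat\Omega u/\ell(u)\in\mathcal K$. This gives $\min_{\mathcal K}W\le z^2\hat\Omega/\ell(u)$, so (27) is at most $\hat\Omega\{1+o_P(1)\}$.

Finally, $\hat\sigma=0$ would imply $\bar B=\max_{\mathcal G}\ell$. By (25), this has probability tending to zero. □

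*Proof of Theorem 1* Apply Lemma 4 to $\ell_0$ with $k=m$. By (24),

$$\tilde c-c(x,t)=O_P(r_n/\sqrt\gamma).$$

By Lemma 2(b) and (19), $r_n^2/\gamma\lesssim\gamma^2\omega_n=o(\omega_n)$.

Now let $k=|I_4|=n\{1-o(1)\}$. The functional $\ell^{[\tilde c]}-\dot\ell$ is a multiple of $\ell_0$ of order $|\tilde c-c(x,t)|$. Hence (19) and (24) give

$$\Omega_{\ell^{[\tilde c]}}(z/\sqrt k)=\Omega_{\dot\ell}(z/\sqrt k)+O_P(r_n^2/\sqrt\gamma)=\omega_n\{1+o_P(1)\}.$$

Expanding the logarithm in (2) around $\tilde c$ gives

$$\log(\hat f/f)=\hat\ell-\ell^{[\tilde c]}(g)+O\big(|\tilde c-c(x,t)|^2\big)=\hat\ell-\ell^{[\tilde c]}(g)+o_P(\omega_n).$$

Apply Lemma 4 conditionally on $I_1$ and $I_2$. This proves the representation and (10). On the event $\{\pm\xi_n\le z\}$ we have $\pm\log(\hat f/f)\le\bar B+z\hat\sigma+o_P(\omega_n)$, which proves (11). □

## Appendix B: Proof of Theorem 2

Let $u$ attain (9) at $g_0$, and put $\varphi=u/(1+g_0)$. Then $\|u\|_\infty\le\eta\to0$. The concavity argument following (25) shows that the constraint in (9) is active. Hence $n\int\varphi^2(1+g_0)\,d\mu_{g_0}=z^2$.

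Fix $\rho'\in(\rho,1-\delta)$ and let $g_\pm=g_0\pm\rho'u$. Both belong to $\mathcal G$. Their likelihood ratios $\Lambda_\pm$ relative to $g_0$ satisfy

$$\begin{aligned}
\log\Lambda_\pm&=\sum_i\Big\{\int\log(1\pm\rho'\varphi)\,dN_i\mp\rho'\int uZ_i\,ds\Big\}\\
&=\pm\rho'\sum_i\int\varphi\,dM_i-\frac{\rho'^2}2\{1+O(\eta)\}\sum_i\int\varphi^2dN_i ,
\end{aligned}$$

where the martingales refer to $g_0$. Under $g_0$, the last sum has mean $z^2$ and variance $O(\eta^2)$. The martingale sum converges to $N(0,z^2)$, by (14) and Lyapunov's theorem. Thus, jointly for the two signs,

$$\Lambda_\pm\Longrightarrow\exp(\pm\rho'z\xi-\rho'^2z^2/2),\qquad\xi\sim N(0,1).$$

By Le Cam's first lemma, the laws under $g_\pm$ are contiguous to the law under $g_0$. Theorem 1 applies to the same statistic $\bar B+z\hat\sigma$ under all three sequences. Consequently $\omega_n(g_\pm)/\omega_n(g_0)\to1$.

Write $f^0$ and $f^\pm$ for the corresponding target values. By Lemma 2(b),

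$$\log(f^\pm/f^0)=\pm\rho'\omega_n(g_0)+O(r_n^2)=\pm\rho'\omega_n(g_0)\{1+o(1)\}.$$

Let $F=\{\tilde f\ge f^0\}$. For large $n$, we have $\log(\tilde f/f^-)>\rho\,\omega_n(g_-)$ on $F$ and $-\log(\tilde f/f^+)>\rho\,\omega_n(g_+)$ on its complement. By the portmanteau theorem,

$$\liminf\{P_{g_-}(F)+P_{g_+}(F^c)\}\ge\liminf\mathbb E_{g_0}\min(\Lambda_-,\Lambda_+)\ge2\Phi(-\rho'z).$$

Letting $\rho'\downarrow\rho$ proves the bound.

If Assumption A fails and $q=p$, choose a nonzero bump $u\in\mathcal G$ supported in an open set without exposure. The likelihood ratio between $g=u$ and $g=0$ is one almost surely. Their hazards differ, and so do their densities. □

## Appendix C: Proof of Theorem 3

First let $q=p$. We work in the coordinate $w=e^{-s}$ and abbreviate $\nu(x)$ by $\nu$. Put

$$\delta_n=n^{-1/(d+1+\kappa)},\qquad w_n=e^{-s_n},\qquad\bar w=e^{-(t\wedge s_n)},\qquad b_n=(n\bar w^{\nu-1})^{-1/(d+1)}.$$

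Then $n^{-1/(d+\min(1,\nu))}\le b_n\le\bar w$, and $b_n=w_n$ for $t\ge s_n$. The right side of (12) equals $\delta_n^{\beta+1}+b_n^\beta\{1+(t-s_n)_+\}$.

In these coordinates the exposure density has order $(1-w)^\kappa$ for $w\ge1/2$. It has order $w^{\nu-1}$ when $w\le1/2$ and $|x'-x|\lesssim w$, because $|\nu(x')-\nu|\log(1/w)$ is then bounded.

*Upper bound.* Let $u$ be feasible in (9). Let $B$ be a cube of side $b$, and let $B'$ be either half of it in the $w$ direction. Taylor's theorem and equivalence of norms on polynomials give

$$\sup_B|u|\lesssim b^\beta+\Big(b^{-p-1}\int_{B'}u^2\,dx'\,dw\Big)^{1/2}. \tag{28}$$

Consider a $w$-interval $I$ of length $\delta$. Suppose that the exposure density is at least a constant times $\phi$ on $\{|x'-x|_\infty\le\delta\}\times I$. Cover $\{x\}\times I$ by nonoverlapping cubes of side comparable to $b\le\delta$. By (28) and Cauchy–Schwarz,

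$$\sup_I|u(x,\cdot)|\lesssim b^\beta+(n\phi b^{p+1})^{-1/2},\qquad
\frac1\delta\int_I|u(x,\cdot)|\,dw\lesssim b^\beta+(n\phi\delta b^p)^{-1/2}.$$

If $n\phi\delta^{d+1}\gtrsim1$, optimizing $b$ separately in the two bounds yields

$$\sup_I|u(x,\cdot)|\lesssim(n\phi)^{-\beta/(d+1)},\qquad\frac1\delta\int_I|u(x,\cdot)|\,dw\lesssim(n\phi\delta)^{-\beta/d}. \tag{29}$$

For $w\ge1/2$, use the dyadic intervals $\delta\le1-w\le2\delta$ with $\delta\gtrsim\delta_n$, and take $\phi=\delta^\kappa$. Their total contribution to $\ell_1(|u|)$ is at most of order

$$\sum_\delta\delta(n\delta^{1+\kappa})^{-\beta/d}\lesssim\delta_n^{\beta+1}+n^{-\beta/d}\log n\lesssim\delta_n^{\beta+1}+b_n^\beta .$$

On the remaining end interval, apply (28) with the half cube away from $w=1$. This gives $|u(x,\cdot)|\lesssim\delta_n^\beta$ there, and a contribution $O(\delta_n^{\beta+1})$.

For $\bar w\le w\le1/2$, use the dyadic intervals $[\delta,2\delta]$ and take $\phi=\delta^{\nu-1}$. Since $|ds|=dw/w$, their contribution is at most of order

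$$\sum_\delta(n\delta^\nu)^{-\beta/d}\lesssim(n\bar w^\nu)^{-\beta/d}\le b_n^\beta .$$

Applying (28) on $0\le w\le2w_n$, with the half cube $w\ge w_n$, gives $|u(x,s)|\lesssim w_n^\beta$ for $s\ge s_n$. This range contributes $O\{b_n^\beta(t-s_n)_+\}$. The same bound and (29) give $|\ell_0(u)|\lesssim b_n^\beta$. Adding these terms proves the upper bound.

*Lower bound.* Each of the following nonnegative smooth functions is feasible in (9) after multiplication by a small constant. Let $t_0$ be as in Lemma 2.

1. A bump at $(x,s=0)$, of width $\delta_n$ and height $\delta_n^\beta$, vanishes at $t\ge1$. It gives $|\dot\ell(u)|\gtrsim\delta_n^{\beta+1}$.
2. If $t\le s_n+t_0$, take a bump centred at $(x,w=e^{-t})$, of width $\epsilon b_n$ and height $b_n^\beta$. Its support has $s$-length $O(\epsilon)$. For a small fixed $\epsilon$, it gives $\dot\ell(u)\gtrsim b_n^\beta$.
3. If $t>s_n+t_0$, take a bump supported in $\{|x'-x|\le w_n,\ w\le2w_n\}$ and equal to $w_n^\beta$ for $x'=x$, $w\le w_n$. Its support has exposure $O(w_n^{p+\nu})$. It gives $-\dot\ell(u)\gtrsim w_n^\beta(t-s_n)$.

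Together these prove (12) for $q=p$.

If $q<p$ and $\nu$ is constant, use bumps depending on only $q$ covariates for the lower bound. For the upper bound, write $u$ as a fixed linear combination of its averages $u_J$ with $|J|\le q$. Jensen's inequality gives $\int u_J^2\,d\mu_g\lesssim\int u^2\,d\mu_g$, and $\|u_J\|_\beta\lesssim L$. The preceding argument applies to each $u_J$ in dimension $q$. □
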